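# Size-independent linear formation control with local leaders: counting bounds, exponential thresholds and the value of one link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader-follower chain of $N+1$ agents is considered that discretises a diffusion-reaction equation with a large constant reaction coefficient $\lambda$. One linear time-invariant controller, of arbitrary order and gain, is to be used for several sizes $N$. Each of the two leaders acts only on difference quotients at its own end of the chain. If the leaders sense a fixed total number $d$ of neighbours, then at most $2d$ sizes between $\lambda$ and $\exp(c_d\sqrt\lambda)$ can be stabilised, where $c_d>0$. Any $d+1$ sizes $N\ge\lambda$ can be stabilised by one leader that senses $d$ neighbours. Stabilising all $N\ge N_0$ requires $N_0\ge\exp((\kappa/d-o(1))\sqrt\lambda)$ with $\kappa=\frac{4\sqrt2}{\pi}\log(1+\sqrt2)$, and this exponent is attained for $d=1$. If instead one measurement is sent from one leader to the other, a single finite-dimensional controller stabilises all $N\ge\lambda^3$.

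## 1 Introduction

Large multi-agent systems with next-neighbour interaction are often modelled by partial differential equations (PDEs). A boundary controller is designed for the agent continuum and is then transferred to the swarm by finite differences. This approach has been used for deployment and formation control by Frihauf and Krstic (2011), Meurer and Krstic (2011) and Qi et al. (2015). Freudenthaler and Meurer (2019) combine it with a backstepping observer at one leader and validate the tracking controller on mobile robots. They emphasise that such a design does not, in principle, depend on the number of agents.

The closest guarantees are qualitative. Controllers for parabolic systems tolerate sufficiently fine approximations and sufficiently small perturbations, see Natarajan and Paunonen (2026) for a recent general result. Known limitations for networks concern the control cost (Biccari et al., 2019) or the response to disturbances (Tegling et al., 2017; Farnam and Sarlette, 2018) as the network grows. The optimal robustness margin of Glover (1986) refers to a full ball of perturbations and gives no obstruction for finitely many plants. None of these results determines how many swarm sizes one controller can stabilise.

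This contribution addresses that question for linear time-invariant (LTI) controllers and a constant reaction coefficient $\lambda\to\infty$. The leaders are called local if each uses only measurements from its own end. Let $d$, the total number of sensed neighbours, be fixed.

(i) Local leaders stabilise at most $2d$ sizes in $[\lambda,e^{c_d\sqrt\lambda}]$ (Theorem 7). One leader sensing $d$ neighbours can stabilise any $d+1$ sizes $N\ge\lambda$ (Theorem 10). For the output feedback structure of Freudenthaler and Meurer with a backward difference, the exact count is therefore two.

(ii) The reciprocals of all stabilised sizes $N\ge\lambda$ lie in a bounded number of intervals of length $e^{-(\kappa/d-\varepsilon)\sqrt\lambda}$ (Theorem 8).

(iii) For $d=1$, the least size from which on one controller can stabilise every chain is $e^{(\kappa+o(1))\sqrt\lambda}$ (Corollary 13). Asymptotically this is a factor $(1+\sqrt2)^{4\sqrt2}\approx146$ per unstable mode.

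(iv) One link between the leaders lowers this size to at most $\lambda^3$ (Theorem 14).

The lower bounds assume no stability margin and no bound on the gain, bandwidth or order of the controller. Simultaneous stabilisation is treated as an avoidance problem for holomorphic functions, as in Blondel et al. (1994). The number $2d+1$ stems from the extension of Montel's theorem to holomorphic curves by Dufresnoy (1944). The quantitative version needed here is derived by the potential-theoretic method of Eremenko and Sodin (1992), see also Lewis (1994).

Section 2 introduces the model and the controller class. The lower bounds are proved in Section 3, and the controllers are constructed in Section 4. Section 5 states what remains open.

## 2 Problem formulation

### 2.1 Multi-agent system model

While a formation with constant reaction parameter $c>0$ is held, each coordinate of the tracking error in Freudenthaler and Meurer (2019) satisfies $\partial_tx=a\partial_z^2x+cx$ on $(0,\ell)$. Scaling space and time gives

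$$\partial_tx=\partial_z^2x+\lambda x,\qquad \partial_tx(0,t)=u_0,\qquad \partial_tx(1,t)=u_1,\tag{1}$$

with $\lambda=c\ell^2/a$. Let $\omega=\sqrt\lambda$. There are $\omega/\pi+O(1)$ unstable modes. The chain of *size* $N$ is the discretisation

$$\dot x_j=N^2(x_{j+1}-2x_j+x_{j-1})+\lambda x_j\quad(0<j<N),\qquad \dot x_0=u_0,\quad \dot x_N=u_1.\tag{2}$$

All sizes thus approximate the same continuum. The outward derivatives of order $k\ge0$ at the two leaders are replaced by

$$y_0^{(k)}=N^k\sum_{j=0}^k(-1)^j\binom kj x_j,\qquad y_1^{(k)}=N^k\sum_{j=0}^k(-1)^j\binom kj x_{N-j}.\tag{3}$$

### 2.2 Local controllers

Let leader $b\in\{0,1\}$ apply $u_b=\sum_{k=0}^{q_b}K_{b,k}(s)y_b^{(k)}$. Clearing denominators yields

$$\sum_{k=0}^{q_b}a_{b,k}(s)\,y_b^{(k)}=0.\tag{4}$$

For a state space controller with characteristic polynomial $\chi_b$ one has $a_{b,0}=\chi_b(s-K_{b,0})$ and $a_{b,k}=-\chi_bK_{b,k}$ for $k\ge1$. For meromorphic transfer functions $\chi_b$ is a holomorphic least common denominator. Write $\mathbb C_+=\{\operatorname{Re}s>0\}$.

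**Definition 1 (Local controller).** A local controller of *range* $d=q_0+q_1\ge1$ is a family of functions $a_{b,k}$ that are holomorphic in $\mathbb C_+$, real on the real axis and independent of $N$. They may depend on $\lambda$ arbitrarily.

Put $h=1/N$ and $\rho=\sqrt{s-\lambda}$ with $\operatorname{Re}\rho\ge0$. With the principal branch define

$$\theta=2\operatorname{arsinh}\frac{h\rho}2,\quad \Theta=\frac\theta h,\quad S=\frac{\sinh\theta}h,\quad m_\pm=\frac{1-e^{\mp\theta}}h=\pm S-\frac{h\rho^2}2 .$$

The numbers $m_\pm$ are the roots of

$$m^2+h\rho^2m-\rho^2=0.\tag{5}$$

The follower equations are solved by $x_j=e^{st\pm j\theta}$. For these solutions $y_0^{(k)}=m_\mp^ke^{st}$ and $y_1^{(k)}=m_\pm^ke^{st\pm\Theta}$. Introduce

$$A(m)=\prod_{b=0}^1\sum_{k=0}^{q_b}a_{b,k}(s)m^k=\sum_{k=0}^dA_k(s)m^k .$$

The determinant of the two conditions (4), divided by $2S$, is

$$U_N=\sum_{k=0}^dA_kF_{k,N},\qquad F_{k,N}=\frac{m_+^ke^{\Theta}-m_-^ke^{-\Theta}}{2S}.\tag{6}$$

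Each $F_{k,N}$ is a real polynomial in $s$. For a finite-dimensional controller, eliminating the followers by a Schur complement shows that $U_N$ is a constant multiple of the closed-loop characteristic polynomial.

**Definition 2 (Stabilised size).** A local controller *stabilises* the size $N$ if $U_N$ has no zero in $\mathbb C_+$.

Only this weak property is used for the lower bounds. The controllers of Section 4 are finite-dimensional and achieve exponential stability.

**Remark 3.** With constant gains, and with $\partial_zx(1,t)$ replaced by $y_1^{(1)}$, the observer-based law of Freudenthaler and Meurer (2019) has $q_0=0$ and $q_1=1$. Its observer also receives $x_0$, but this signal decays autonomously and does not affect stability. The results below apply to the continuum observer and to each fixed discretisation of it. In that paper the observer is discretised on the grid of the swarm and hence changes with $N$. Theorem 7 shows that, for large $\lambda$, some such retuning is unavoidable. Feedback of all measured agent positions, as used in their experiment, is not local.

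### 2.3 From discrete to continuum transfer functions

The first two polynomials in (6) are

$$D_N:=F_{0,N}=\frac{\sinh\Theta}S,\qquad E_N:=F_{1,N}=\cosh\Theta-\frac{h\rho^2}2D_N .\tag{7}$$

The polynomial $D_N$ has degree $N-1$ and a positive leading coefficient. Its zeros correspond to $\Theta=\pm\mathrm ij\pi$, $0<j<N$. Since $\mathrm d\Theta/\mathrm ds=1/(2S)$, they satisfy

$$p_{j,N}=\lambda-4N^2\sin^2\frac{j\pi}{2N},\quad E_N(p_{j,N})=(-1)^j,\quad |D_N'(p_{j,N})|=\frac1{2N^2\sin^2(j\pi/N)}.\tag{8}$$

For $|h\rho|\le1$, with complex $h$ allowed, Taylor expansion gives

$$\Theta=\rho\,(1+O(|h\rho|^2)),\quad S=\rho\,(1+O(|h\rho|^2)),\quad \partial_hm_+=-\tfrac12\rho^2(1+O(|h\rho|)).\tag{9}$$

The scaled frequency is $\sigma=s/\lambda$. Then $\operatorname{Re}\rho=\omega\gamma(\sigma)$, where $\gamma(\sigma)=\operatorname{Re}\sqrt{\sigma-1}\ge0$. In $\mathbb C_+$ this function vanishes exactly on $\Gamma=(0,1]$. The substitutions $y=\sinh u$ and $w=\cosh(u/2)$ give

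$$\kappa:=\frac2\pi\int_{\mathbb R}\frac{\gamma(\mathrm iy)}{1+y^2}\,\mathrm dy=\frac8\pi\int_1^\infty\frac{\mathrm dw}{2w^2-1}=\frac{4\sqrt2}\pi\log(1+\sqrt2)\approx1.587 .\tag{10}$$

Subsequently $d$ is fixed. Constants $C$ and implied constants are independent of $\lambda$, of the sizes and of the controller.

## 3 Limits of local leader control

The controller can be recovered from the characteristic functions of any $d+1$ sizes. If $2d+1$ of these functions are free of zeros, this redundancy forces one of them essentially to dominate the others. The resulting bound on the controller conflicts with the alternating signs in (8) unless the reciprocal sizes are exponentially close.

### 3.1 Recovery of the controller

For a set $I$ of $d+1$ sizes with reciprocals $h_0,\dots,h_d$ let

$$W_I=\det[F_{k,N}]_{N\in I,\,0\le k\le d},\qquad V_I=\prod_{i<j}(h_j-h_i).$$

**Lemma 4.** *Let all sizes in $I$ be at least $\lambda$, and let $0<\delta\le\min_{i\ne j}|h_i-h_j|$. As $\lambda\to\infty$, uniformly for $\sigma$ in a compact subset of $\mathbb C_+\setminus\Gamma$,*

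$$\log|W_I/V_I|=(d+1)\,\omega\gamma+O(\log\omega),\tag{11}$$

$$\max_k|A_k|\le\omega^{C}\delta^{-d}e^{-\omega\gamma}\max_{N\in I}|U_N| .\tag{12}$$

**Proof.** Write $F_{k,N}=e^{\Theta}g_k(h)/(2S)$ with $g_k=m_+^k-m_-^ke^{-2\Theta}$. On the compact set $|\rho|$ is comparable to $\omega$ and $\gamma$ is bounded away from zero. By (9), on the complex disc $|h|\le2/\lambda$ one has $\Theta=\rho+o(1)$. There $m_+^k=O(\omega^k)$, and $m_-^ke^{-2\Theta}$ is exponentially small in $\omega$.

Let $G$ be the matrix of divided differences $G_{ik}=g_k[h_0,\dots,h_i]$. By Cauchy's estimates its entries are $O(\omega^C)$, and they differ from the divided differences of $m_+^k$ by exponentially small terms. Vandermonde's formula and (9) yield

$$\det G=\prod_{i<j}\frac{m_+(h_j)-m_+(h_i)}{h_j-h_i}+o(1)=\Big(-\frac{\rho^2}2\Big)^{d(d+1)/2}(1+o(1)).$$

Since $\det[g_k(h_i)]=V_I\det G$, this proves (11). It also gives $\|G^{-1}\|\le\omega^C$.

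The vector $G(A_0,\dots,A_d)^T$ consists of the divided differences of the data $2Se^{-\Theta}U_N$, $N\in I$. Each is at most $(d+1)\delta^{-d}$ times the largest modulus of the data. This proves (12). ∎

### 3.2 Comparison of harmonic functions

The next lemma requires only an integral bound. The zeros of the determinants $W_I$ therefore need not be located.

**Lemma 5.** *Let $\Delta_0$ be a closed disc inside an open disc $\Delta$. Let $v_1,\dots,v_{2d+1}$ be harmonic near $\overline\Delta$, with pointwise maximum $v$ and pointwise median $\tilde v$. Then*

$$\min_i\max_{\Delta_0}\,(v-v_i)\le C\int_\Delta(v-\tilde v),$$

*where the integral is with respect to area and $C$ depends only on $d$, $\Delta_0$ and $\Delta$.*

**Proof.** Let $\mu$ be the Riesz measure of the subharmonic function $v$. Denote by $\mathbb D(z,r)$ the disc with centre $z$ and radius $r$. Put $r(z)=\operatorname{dist}(z,\partial\Delta)/4$ and

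$$M=\sup_{z\in\Delta}r(z)^2\,\mu\big(\overline{\mathbb D}(z,r(z))\big)<\infty .$$

It is first shown that $M\le C\int_\Delta(v-\tilde v)$. Otherwise there is a sequence of tuples with $M>0$ and $\int_\Delta(v-\tilde v)=o(M)$.

For each tuple choose $z$ and $r=r(z)$ with $r^2\mu(\overline{\mathbb D}(z,r))\ge M/2$. Every $z'\in\mathbb D(z,2r)$ has $r(z')\ge r/2$. Covering $\mathbb D(z,2r)$ by a fixed number of discs of radius $r/2$ centred in it gives $\mu(\mathbb D(z,2r))\le CM/r^2$. Map $\mathbb D(z,2r)$ affinely onto the unit disc $\mathbb D$ and multiply all functions by $r^2/M$. Then

$$\mu(\overline{\mathbb D}(0,\tfrac12))\ge\tfrac12,\qquad \mu(\mathbb D)\le C,\qquad \int_{\mathbb D}(v-\tilde v)\to0 .$$

Subtract from all functions the least harmonic majorant of $v$ in $\mathbb D$. Now every $v_i\le0$. Moreover $-v$ is the Green potential of $\mu$ and is bounded in $L^1(\mathbb D)$. By Harnack's theorem, along a subsequence each $v_i$ converges locally uniformly to a harmonic function or to $-\infty$, and not all limits are $-\infty$. Hence $v$ converges locally uniformly to the maximum $v^\infty$ of the limits. The Riesz measure of $v^\infty$ has mass at least $1/2$, so $v^\infty$ is not harmonic.

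By Fatou's lemma, at almost every point $v^\infty$ is attained by at least $d+1$ of the limits. Distinct harmonic functions agree only on a null set. At almost every point these $d+1$ limits are therefore identical as functions. Any two sets of $d+1$ indices out of $2d+1$ intersect. Thus $v^\infty$ equals a single harmonic function almost everywhere, and by continuity everywhere. This contradiction proves the bound on $M$.

Take an open disc $\Delta'\supset\Delta_0$ with closure in $\Delta$, so that $\mu(\Delta')\le CM$. On $\Delta'$ write $v=H-g$, where $H$ is harmonic and $g\ge0$ is the Green potential of $\mu$. Since $\int_{\Delta_0}g\le CM$, there is a point $z\in\Delta_0$ with $g(z)\le CM$. Choose $i$ with $v_i(z)=v(z)$. The function $H-v_i$ is non-negative and harmonic, and it equals $g(z)$ at $z$. Harnack's inequality gives $v-v_i\le H-v_i\le CM$ on $\Delta_0$. ∎

### 3.3 Separation analysis

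**Proposition 6.** *Along a sequence $\lambda\to\infty$, let a local controller of range $d$ stabilise $2d+1$ distinct sizes $N\ge\lambda$. Let $\delta$ and $\bar\delta$ be the smallest and the largest distance between their reciprocals. If $\log(\bar\delta/\delta)=o(\omega)$, then*

$$\liminf\ \omega^{-1}\log(1/\delta)\ge\kappa/d .$$

**Proof.** Assume that $\delta\ge e^{-\alpha\omega}$ along a subsequence, with $\alpha$ fixed. It suffices to show $d\alpha\ge\kappa$. Compact sets and area integrals refer to the variable $\sigma$.

*Step 1: a dominant size.* The following compactness theorem is used (Hörmander, 1983, Theorem 4.1.9). A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$.

By (5), (7) and (9), $|F_{k,N}|\le e^{C\omega}$ on compact subsets of $\mathbb C_+$. Also $e^{-C\omega}\le|V_I|\le1$. Off the null set $\Gamma$ the limits below are identified by (7), (9) and (11). Hence

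$$\omega^{-1}\log|D_N|\to\gamma,\qquad \omega^{-1}\log|W_I/V_I|\to(d+1)\gamma\qquad\text{in }L^1_{\rm loc}(\mathbb C_+).\tag{13}$$

The assumption on $\bar\delta/\delta$ gives $\log|V_J/V_I|=o(\omega)$ for any two sets $I,J$ of $d+1$ of the sizes. Thus $\omega^{-1}\log|W_J/W_I|\to0$ in $L^1_{\rm loc}$.

The $2d+1$ functions $\log|U_N|$ are harmonic in $\mathbb C_+$. Let $v$ be their maximum and $\tilde v$ their median. By (6) and Cramer's rule, each $U_N$ with $N\notin I$ is a linear combination of the $U_{N'}$, $N'\in I$, with coefficients of the form $\pm W_J/W_I$. At a given point choose for $I$ the $d+1$ sizes with the smallest $|U_N|$. This shows that almost everywhere

$$v-\tilde v\le\log(d+1)+\sum_{I,J}\big|\log|W_J/W_I|\big| .$$

Fix $\tau\in(0,1)$ and a closed disc $\Delta_0\subset\mathbb C_+$ whose interior contains $\{|\sigma-1|\le\tau|\sigma+1|\}$. Lemma 5, applied with a slightly larger disc $\Delta$, provides one of the sizes, denoted $N_*$, such that

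$$|U_N|\le e^{o(\omega)}|U_{N_*}|\quad\text{on }\Delta_0\text{ for all }2d+1\text{ sizes}.\tag{14}$$

The index $N_*$ is omitted from now on.

*Step 2: zeros forced by the unstable modes.* Let $X+Ym$ be the remainder of $A(m)$ on division by the quadratic in (5). Then $U=XD+YE$. The function $Y$ is a combination of the $A_k$ whose coefficients are real polynomials in $s$, of size $O(\omega^C)$ on $\Delta_0$. Therefore $f=Y/U$ is holomorphic in $\mathbb C_+$ and real on the real axis.

Let $p_1>\dots>p_n$ be the zeros of $D$ in $\mathbb C_+$. By (8), $f(p_j)=(-1)^j$. Hence $f$ has zeros $z_j\in(p_{j+1},p_j)$ for $1\le j<n$. Define

$$\Pi(s)=\frac{\prod_{j=1}^n(s-p_j)}{\prod_{j=1}^{n-1}(s-z_j)},\qquad Z=\frac{f\,\Pi}{D}.$$

The function $Z$ is holomorphic in $\mathbb C_+$. Interlacing implies $1/\Pi=\sum_j\beta_j/(s-p_j)$ with $\beta_j>0$ and $\sum_j\beta_j=1$. Thus $\Pi'(p_1)=1/\beta_1\ge1$. Since $|D'(p_1)|\le1$ by (8),

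$$|Z(p_1)|\ge1.\tag{15}$$

Taking the imaginary part of $1/\Pi$ gives $|\Pi(s)|\le(|s|+\lambda)^2/|\operatorname{Im}s|$. Consequently

$$|Z|\le\frac{\omega^C\max_k|A_k|}{|U|\,|D|\,|\operatorname{Im}\sigma|}\quad\text{on }\Delta_0.\tag{16}$$

*Step 3: the mean value inequality.* Cramer's rule and (14) give $\max_k|A_k|/|U|\le e^{C\omega}/|W_I|$ on $\Delta_0$. By (13) and (16), the positive part of $\omega^{-1}\log|Z|$ is bounded in $L^1(\Delta_0)$. Being subharmonic, $\omega^{-1}\log|Z|$ is then uniformly bounded above on compact subsets of the interior of $\Delta_0$.

Off the real axis, (7), (9), (12), (14) and (16) give the sharper bound

$$\omega^{-1}\log|Z|\le d\alpha-2\gamma+o(1),$$

locally uniformly in $\Delta_0\setminus\mathbb R$.

Apply the sub-mean value inequality to $\xi\mapsto\log|Z(p_1\frac{1+\xi}{1-\xi})|$ on $|\xi|=\tau$. Note that $p_1/\lambda\to1$ and that only two points of this circle are mapped to the real axis. With (15) and Fatou's lemma for functions bounded above one obtains

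$$0\le d\alpha-\frac1{2\pi}\int_0^{2\pi}2\gamma\Big(\frac{1+\tau e^{\mathrm i\varphi}}{1-\tau e^{\mathrm i\varphi}}\Big)\mathrm d\varphi .$$

Let $\tau\to1$. The uniform measure on the unit circle corresponds to $\mathrm dy/(\pi(1+y^2))$ on the imaginary axis. Since $\gamma\ge0$, Fatou's lemma and (10) yield $d\alpha\ge\kappa$. ∎

### 3.4 Number of stabilised sizes

The main results read as follows.

**Theorem 7.** *For each $d\ge1$ there is $c_d>0$ such that, for all sufficiently large $\lambda$, no local controller of range $d$ stabilises more than $2d$ sizes in $[\lambda,e^{c_d\omega}]$.*

**Proof.** Otherwise there is a sequence $\lambda\to\infty$ with $2d+1$ stabilised sizes in $[\lambda,e^{o(\omega)}]$. Distinct sizes up to $N_{\max}$ have reciprocals at least $N_{\max}^{-2}$ apart. Hence $e^{-o(\omega)}\le\delta\le\bar\delta\le1$, which contradicts Proposition 6. ∎

The constant $c_d$ is not explicit. An explicit exponent is obtained if $2d$ is replaced by a larger constant.

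**Theorem 8.** *Let $d\ge1$, $0<\varepsilon<\kappa/d$ and $\eta=e^{-(\kappa/d-\varepsilon)\omega}$. There is $L=L(d,\varepsilon)$ such that the following holds for all sufficiently large $\lambda$ and every local controller of range $d$. The reciprocals of the stabilised sizes $N\ge\lambda$ are covered by $L$ intervals of length $\eta$. In particular:*

*(a) at most $L(1+\eta N_{\max}^2)$ sizes in $[\lambda,N_{\max}]$ are stabilised;*

*(b) if all sizes $N\ge N_0$ are stabilised, where $N_0\ge\lambda$ is an integer, then $N_0\ge\eta^{-1}/(L+1)^2$.*

**Proof.** Suppose that along a sequence $\lambda\to\infty$ there are $\eta$-separated sets of such reciprocals whose cardinality tends to infinity. For a fixed integer $k$ colour each pair $\{h,h'\}$ by $\lfloor k\omega^{-1}\log(1/|h-h'|)\rfloor$. At most $k\kappa+1$ colours occur. By Ramsey's theorem, for large $\lambda$ there are $2d+1$ elements all of whose pairs have the same colour. They satisfy $\log(\bar\delta/\delta)\le\omega/k$ and $\delta\ge\eta$. A diagonal sequence with $k\to\infty$ contradicts Proposition 6.

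Hence $\eta$-separated sets have bounded cardinality, and a maximal one yields the covering. Part (a) follows from the spacing $N_{\max}^{-2}$. For (b), two of the numbers $1/(jN_0)$, $1\le j\le L+1$, lie in the same interval. ∎

**Remark 9 (Other measurements).** Let leader $b$ have access to all signals $h^{k-j}y_b^{(k)}$ with $0\le j\le k\le q_b$. This includes the unscaled positions of its neighbours and one-sided difference formulas of higher accuracy. By (5),

$$h^{k-j}m_\pm^k=m_\pm^j\,(1-m_\pm^2/\rho^2)^{k-j}.$$

Thus (6) holds with a polynomial $A$ of degree at most $2d$ that is independent of $N$. Its coefficients have at most a pole of order $d$ at $s=\lambda$, while $U_N$ remains holomorphic. Holomorphy of the $A_k$ was used only for $f$ in Step 2. Replacing $f$ by $(\lambda-s)^df$ preserves the alternating signs and (15), because $\lambda-p_j\ge4$, and changes (16) only by a power of $\omega$. Theorems 7 and 8 therefore hold for these measurements with $2d$ in place of $d$.

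## 4 Controller design

A real rational function is called *stable* if it is proper and has no pole in $\overline{\mathbb C}_+$. Let $A_0,\dots,A_d$ be stable, with $A_0(\infty)\ne0$ and $A_k(\infty)=0$ for $k\ge1$. Consider a minimal realisation of the proper law

$$u_0=-x_0,\qquad u_1=-x_N-(s+1)\sum_{k=1}^d\frac{A_k}{A_0}\,y_1^{(k)}.\tag{17}$$

Suppose that $\sum_kA_kF_{k,N}$ has no zero in $\overline{\mathbb C}_+$. Then the $A_k$ have no common zero there, so they agree with the coefficients in (4) up to a factor without zeros or poles in $\overline{\mathbb C}_+$. The closed loop is therefore exponentially stable.

### 4.1 Stabilisation of prescribed sizes

The construction follows the classical reduction of simultaneous stabilisation to interpolation. It uses the following theorem (Youla et al., 1974; Vidyasagar, 1985, Section 2.3). Prescribe a positive value at $\infty$ and conjugate-symmetric finite jets at finitely many points of $\overline{\mathbb C}_+$. If all prescribed values are non-zero, and those at real points are positive, then the data are interpolated by a stable function with stable inverse.

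**Theorem 10.** *For each $d\ge1$ and all sufficiently large $\lambda$, any $d+1$ sizes $N\ge\lambda$ are exponentially stabilised by one controller (17).*

**Proof.** Divide the row $(F_{0,N},\dots,F_{d,N})$ by $(s+1)^{N-1}$ and by the leading coefficient of $D_N$. Let $\mathbf F(s)$ be the square matrix of these rows.

For the solution $x_j=\sinh(j\theta)/S$ one has $x_N=D_N$ and $y_1^{(k)}=F_{k,N}$. Moreover $x_{N-j}/x_N\to0$ as $s\to\infty$ for $1\le j\le d$. Hence $\mathbf F$ is stable, and $\mathbf F(\infty)=[N^k]$ is an invertible Vandermonde matrix. In particular $\det\mathbf F$ has only finitely many zeros $\zeta\in\overline{\mathbb C}_+$.

For each such zero a constant vector $b_\zeta$ is chosen. If $\zeta\notin[0,\lambda)$, take $b_\zeta=(1,0,\dots,0)^T$. By (8), all entries of $\mathbf F(\zeta)b_\zeta$ are non-zero, and they are positive for real $\zeta$. If $\zeta\in[0,\lambda)$, then $\rho$ is imaginary, and (7), (9) give $e^{-\rho}(\rho D_N+E_N)=1+o(1)$ uniformly. The choice $b_\zeta=\operatorname{Re}\,[e^{-\rho}(\rho,1,0,\dots,0)^T]$ then makes all entries positive.

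By the interpolation theorem there is a vector $\mathbf U$ of stable functions with stable inverses such that $\mathbf U(\infty)=(1,\dots,1)^T$ and $\mathbf U-\mathbf Fb_\zeta$ vanishes at each $\zeta$ at least to the order of $\det\mathbf F$. Then $(A_k)=\mathbf F^{-1}\mathbf U$ is stable and equals $(1,0,\dots,0)^T$ at infinity. For each of the sizes, $\sum_kA_kF_{k,N}$ has no zero in $\overline{\mathbb C}_+$. ∎

### 4.2 Stabilisation of all large sizes

The polynomials $F_{k,N}$ depend only on $s-\lambda$. A design for $\lambda'\ge\lambda$ thus yields one for $\lambda$ when $s$ is replaced by $s+\lambda'-\lambda$. After increasing $\omega$ by at most $\pi$, it is subsequently assumed that $\omega=(n+\frac12)\pi$ with an integer $n$. Put

$$P_N=\frac{E_N}{D_N},\quad D_\infty=\frac{\sinh\rho}\rho,\quad P_\infty=\rho\coth\rho,\quad p_j=\lambda-j^2\pi^2,\quad B=\prod_{j=1}^n\frac{s-p_j}{s+p_j}.$$

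**Lemma 11.** *Let $\lambda$ be large and $N\ge2\lambda$. Then $D_N$ has $n$ zeros in $\mathbb C_+$ and none on the imaginary axis. On this axis*

$$|1/D_N|\le C|\rho|,\qquad |P_N-P_\infty|\le Ch|s+\lambda|^2,\tag{18}$$

*and $D_\infty/D_N=1+O(h^2|\rho|^3)$ whenever $h^2|\rho|^3\le1/\omega$.*

**Proof.** The statement on the zeros follows from (8). On the axis $|\rho|^2=|s+\lambda|\ge\lambda$ and $(\operatorname{Im}\rho)^2=\lambda+(\operatorname{Re}\rho)^2$. If $\operatorname{Re}\rho\le1$, then $|\operatorname{Im}\rho|=(n+\frac12)\pi+O(1/\omega)$. Hence $|1-e^{-2\rho}|$ is bounded away from zero on the whole axis.

For $h^2|\rho|^3\le1/\omega$, (9) now gives the claim on $D_\infty/D_N$, and also

$$P_N-P_\infty=S\coth\Theta-\rho\coth\rho-\tfrac12h\rho^2=O(h^2|\rho|^4+h|\rho|^2).$$

This proves (18) when $h|\rho|^2\le1$.

If $h|\rho|^2>1$, then $|\rho|^2>2\lambda$ and $\operatorname{Re}\rho\ge1$. One has $\sinh(\operatorname{Re}\theta/2)\ge\operatorname{Re}\sinh(\theta/2)\ge h/2$. Concavity of $\operatorname{arsinh}$ gives $\operatorname{Re}\Theta\ge2\operatorname{arsinh}\frac12$. With $\zeta=e^{-\theta}$ it follows that $|\zeta|^{2N}\le\frac12$ and $N|1-\zeta|=|\rho||\zeta|^{1/2}\le|\rho|$. Therefore

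$$\frac1{D_N}=\frac{N\zeta^{N-1}(1-\zeta^2)}{1-\zeta^{2N}},\qquad P_N=\frac{N(1-\zeta)(1+\zeta^{2N-1})}{1-\zeta^{2N}}$$

are bounded by $4|\rho|$, and so is $P_\infty$. Since $|\rho|\le h|\rho|^4$, (18) follows. ∎

The next two proofs use a standard approximation property. A conjugate-symmetric function that is holomorphic in $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$ is a uniform limit of stable rational functions.

**Theorem 12.** *For each $\varepsilon>0$ and all sufficiently large $\lambda$, one controller (17) with $d=1$ exponentially stabilises all sizes $N\ge e^{(\kappa+\varepsilon)\omega}$.*

**Proof.** The function $D_\infty/B$ is holomorphic on $\overline{\mathbb C}_+$, has growth of order $1/2$, and is bounded by $e^{\operatorname{Re}\rho}$ on the axis. Since $\gamma(\mathrm iy)$ increases with $|y|$ and $p_j<\lambda$, Poisson's inequality yields

$$\log\left|\frac{D_\infty'(p_j)}{B'(p_j)}\right|\le\frac\omega\pi\int_{\mathbb R}\frac{\gamma(\mathrm iyp_j/\lambda)}{1+y^2}\,\mathrm dy\le\frac{\kappa\omega}2 .$$

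Herein $|D_\infty'(p_j)|=1/(2j^2\pi^2)$. The residue of $P_\infty$ at $p_j$ is $-2j^2\pi^2$. Define

$$R(s)=\frac{B(s)^2}{(s+\lambda)^2}\sum_{j=1}^n\frac{r_j}{s-p_j},\qquad r_j=-\frac{(p_j+\lambda)^2}{2j^2\pi^2B'(p_j)^2}.$$

Then $R$ is stable, $R=O(s^{-3})$ at infinity, and both $R$ and $1-P_\infty R$ vanish at $p_1,\dots,p_n$. As $p_j\ge1$ for $j\le n$, on the axis

$$|R(s)|\le\omega^Ce^{\kappa\omega}|s+\lambda|^{-2}.\tag{19}$$

Subtract from $P_\infty$ its principal parts at $p_1,\dots,p_n$, divide by $(s+\lambda)^2$ and apply the approximation property. This gives a real rational function $\tilde P=O(s^2)$ with the same principal parts in $\overline{\mathbb C}_+$ as $P_\infty$ and with $|\tilde P-P_\infty|\le e^{-(\kappa+\varepsilon)\omega}|s+\lambda|^2$ there.

Set $A_0=(1-\tilde PR)/B$ and $A_1=R/B$. Both are stable, with $A_0(\infty)=1$ and $A_1(\infty)=0$. Moreover

$$A_0D_N+A_1E_N=\frac{D_N}B\big(1+R\,(P_N-\tilde P)\big).$$

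By (18) and (19), $|R(P_N-\tilde P)|\le\omega^Ce^{-\varepsilon\omega}<1$ on the axis. This term also tends to zero at infinity. By the argument principle the bracket has equally many zeros and poles in $\mathbb C_+$. By Lemma 11 the same holds for $D_N/B$. The left-hand side has no poles in $\overline{\mathbb C}_+$ and hence no zeros. ∎

Theorem 8(b), Theorem 12 and the symmetry of the chain imply the following.

**Corollary 13.** *Fix $q_0,q_1$ with $d=q_0+q_1\ge1$. Let $N^*(\lambda)$ be the least integer $N_0\ge\lambda$ such that one local controller with these $q_0,q_1$ stabilises all $N\ge N_0$. Then*

$$\frac\kappa d\le\liminf_{\lambda\to\infty}\frac{\log N^*}{\sqrt\lambda}\le\limsup_{\lambda\to\infty}\frac{\log N^*}{\sqrt\lambda}\le\kappa .$$

*In particular $N^*=e^{(\kappa+o(1))\sqrt\lambda}$ for $d=1$.*

### 4.3 Communication between the leaders

The exponential threshold is caused by locality. It disappears if the same measurement $y_1^{(1)}$ is sent to the opposite leader.

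**Theorem 14.** *For all sufficiently large $\lambda$ there is a stable, strictly proper rational function $\tilde K$ such that*

$$u_0=-x_0+(s+1)\tilde K(s)\,y_1^{(1)},\qquad u_1=-x_N$$

*exponentially stabilises (2) for every $N\ge\lambda^3$.*

**Proof.** The state $x_N$ decays autonomously. For $x_N=0$ one has $y_1^{(1)}=-x_0/D_N$. It therefore suffices that $D_N+\tilde K$ has no zero in $\overline{\mathbb C}_+$. After the adjustment of $\omega$ in Section 4.2, the sizes in question satisfy $h\le2\omega^{-6}$.

Let $\Psi(s)=\exp(2\omega^3-2\sqrt{s+\omega^6})$. For $\operatorname{Re}s\ge-\lambda$ one has $|\Psi|\le2$ and $|\Psi'|\le C\omega^{-3}$. On $[-\lambda,\lambda]$ one has $\Psi\ge\frac12$. In $\overline{\mathbb C}_+$ the inequality $\operatorname{Re}\sqrt{s+\omega^6}\ge\sqrt{|s|/2}$ gives

$$|\Psi(s)|\le e^{-1.3|\rho|}\quad\text{for }|\rho|\ge\omega^{7/2}.\tag{20}$$

Define

$$g(s)=\sum_{j=1}^n\int_{-p_j}^{p_j}\frac{\Psi(s)/\Psi(\xi)-1}{\xi-s}\,\mathrm d\xi,\qquad \Sigma=Be^{g}.$$

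On $\overline{\mathbb C}_+$ the function $g$ is holomorphic and $|g|\le Cn\lambda\omega^{-3}\le C$. Thus $|\Sigma|\le C$, and the zeros of $\Sigma$ are $p_1,\dots,p_n$.

For $|s|\ge\omega^3$ the identity $\int_{-p}^p\mathrm d\xi/(\xi-s)=\log\frac{s-p}{s+p}$ implies

$$\Sigma(s)=\exp\Big(\Psi(s)\sum_{j=1}^n\int_{-p_j}^{p_j}\frac{\mathrm d\xi}{\Psi(\xi)(\xi-s)}\Big).$$

The sum is $O(n\lambda/|s|)=O(1)$, so $|\Sigma^{\pm1}-1|\le C|\Psi|$ there.

Put $K=D_\infty(1/\Sigma-1)$, which is holomorphic on $\overline{\mathbb C}_+$. By (20) and $|D_\infty|\le e^{|\rho|}/|\rho|$, the function $(s+\lambda)^2K$ tends to zero at infinity. Furthermore

$$\Sigma\,(1+K/D_N)=1+(1-\Sigma)(D_\infty/D_N-1).\tag{21}$$

Consider the last term on the imaginary axis. For $|\rho|\le\omega^{7/2}$ one has $h^2|\rho|^3\le4\omega^{-3/2}$, and the term is $O(\omega^{-3/2})$ by Lemma 11. For $|\rho|\ge\omega^{7/2}$ it is $O(e^{-0.3|\rho|})$ by (18) and (20). For large $\lambda$ its modulus is thus at most $1/4$, uniformly in $N$.

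Choose a stable rational $\tilde K$ with $|\tilde K-K|\le|s+\lambda|^{-2}$ on $\overline{\mathbb C}_+$. It is strictly proper. By (18), replacing $K$ by $\tilde K$ changes (21) on the axis by $O(|\rho|^{-3})$. Hence $\Sigma\,(D_N+\tilde K)/D_N$ stays within $1/2$ of $1$ on the axis, and it tends to $1$ at infinity. It therefore has equally many zeros and poles in $\mathbb C_+$. Since $\Sigma$ and $D_N$ each have $n$ zeros there, $D_N+\tilde K$ has none in $\overline{\mathbb C}_+$. ∎

## 5 Conclusion

For a strongly unstable formation, a fixed LTI law with local leaders stabilises only boundedly many swarm sizes in an exponentially long range. With one sensed neighbour the count is exactly two, and the exponent $\kappa$ of the size from which on all swarms can be stabilised is exact. Activating the second leader or sensing a fixed number of further neighbours leaves this size exponential in $\sqrt\lambda$. One link between the leaders makes it polynomial.

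For $d\ge2$ two gaps remain. The count for one leader lies between $d+1$ and $2d$, and the exponent lies between $\kappa/d$ and $\kappa$. The power in $\lambda^3$ has not been optimised. All results are asymptotic and give no numerical threshold for a small experiment. Time-varying or nonlinear controllers, spatially varying coefficients, and chains that grow at a fixed coupling gain are not covered.
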